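\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\ones}{\boldsymbol 1}
\newcommand{\ut}{\underline\tau}
\newcommand{\ukp}{u^{\mathrm{kp}}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\qedd}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Receding Horizon Traffic Routing Games\\ with Nonlinear Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

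\begin{abstract}
We consider $N$ populations of vehicles that recompute a finite-horizon Nash equilibrium at every junction. Their convergence to the destinations was known for affine latencies, for which the game has a potential. We prove exponential convergence for smooth convex latencies that satisfy a mild curvature bound, including the standard Bureau of Public Roads (BPR) latencies. Above an explicit terminal weight, convergence always holds locally. It holds globally in three regimes: many populations, with any horizon; short horizons, with background traffic; and long horizons, under a known monotonicity condition. The first two regimes extend to sufficiently large finite fleets that sample their routes. Some restriction is necessary. Fix a nonlinear BPR latency with background traffic, let destinations be absorbing, and let $\ut$ be the least cost of a step. Horizons up to order $N+\ut N^2$ are then stabilizing on every network. For every horizon beyond this order, we construct a network and smooth convex local costs for which no vehicle ever arrives, however large the terminal weight.
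\end{abstract}
\begin{IEEEkeywords}
Traffic control, Game theory, Model predictive control
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{eplanning} lets a routing service react to traffic, but it creates a risk. Every plan may end at the destination while the sequence of first moves never gets there. For a single decision maker, model predictive control (MPC) excludes this by using the optimal cost as a Lyapunov function \cite{rawlings}. Competing fleets have, in general, no common cost that can play this role.

\emph{Related work:} Building on \cite{calderone,bakh}, Benenati and Grammatico \cite{bg} model probabilistic routing as an aggregative game and solve it in receding horizon. Their main result \cite[Thm.~1]{bg} gives asymptotic stability of the predicted dynamics for affine latencies and a large enough terminal weight. The proof reduces the game to an MPC problem through its potential, and they show that a potential exists only for affine latencies. The quartic BPR latency, which their one-shot analysis covers, is therefore excluded.

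Potentials also underlie the stability results in \cite{hall22,patra}. For non-potential games, there are matrix-inequality certificates for strongly monotone games with stable linear dynamics \cite{hall26}, terminal conditions for linear-quadratic games \cite{bg26,salizzoni}, filters that alter the equilibrium input \cite{tatarenko}, and turnpike results for long horizons \cite{hall25}. Closest in spirit to our argument is \cite{hante}, which obtains stability conditions by approximating the game with a more structured one. To our knowledge, none of these works establishes convergence of the scheme in \cite{bg} with nonlinear latencies. In the routing literature, Harks \cite{harks} characterizes the latencies for which atomic splittable games are monotone. Graf, Harks and Sering \cite{graf} show that replanning can cycle forever in a different model, with fluid queues and infinitesimal drivers.

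\emph{Contributions:} We extend \cite[Thm.~1]{bg} to non-potential games, with the same controller, and we determine how far such an extension can go.
\begin{itemize}
\item In Section~\ref{sec:pot}, we give a function that every Nash equilibrium minimizes up to an error of order $1/N^2$ per unit of flow. For short horizons and with background traffic, stage-dependent terms cancel this error entirely.
\item In Section~\ref{sec:stab}, we prove exponential stability for every selection of equilibria, locally in general and globally under any one of three explicit conditions (Theorem~\ref{th:main}). Affine latencies always satisfy the first, so \cite[Thm.~1]{bg} is recovered, now with a rate. For linear terminal costs and a uniform charge per step, convergence takes finite time.
\item In Section~\ref{sec:sampled}, we treat the stochastic closed loop formed by finitely many vehicles, which is the one implemented in \cite[Alg.~2]{bg}. Under a lower bound on the fleet size, all vehicles arrive almost surely (Theorem~\ref{th:sampled}).
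\item In Section~\ref{sec:tight}, we show that the first two conditions are, together, tight up to constants that depend only on the latency, when general convex local costs are allowed (Theorem~\ref{th:tight}).
\end{itemize}

\section{Notation}
We write $|y|$ for the $1$-norm and $\|y\|$ for the Euclidean norm, and $\avg(z):=\ones^\top z/N$ for $z\in\R^N$. The indicator vector of a set $\mc C$ is $\ones_{\mc C}$. Boldface denotes stacking over the agents. For example, $\bu_t$ stacks the inputs $u^i_t$, and $\bu_{t,e}\in\R^N$ stacks their entries on road $e$.

\section{Traffic routing as a multi-stage game}\label{sec:model}
We use the model of \cite[Sec.~V]{bg}, after eliminating the redundant coordinates that describe parked vehicles.

\subsection{System dynamics}
The road network $(\mc N,\mc E)$ is a strongly connected digraph without self-loops. Agent $i\in\{1,\dots,N\}$ is a population of vehicles with destination $d_i$, the only node at which they may wait. Its state $x^i\in\R_{\ge0}^{\mc N\setminus\{d_i\}}$, with $|x^i|\le1$, lists the fractions of the population at the other nodes. Its input lists the fractions that take each road, and lies in $\mathbb U:=\{u\in\R^{\mc E}_{\ge0}:|u|\le1\}$. For $a\ne d_i$, let $[P_iu]_a$ and $[B_iu]_a$ be the total flows that leave and enter $a$. A \emph{plan} from $x^i_1$ with horizon $T\ge1$ is a sequence $(u^i_t)_{t=1}^T$ in $\mathbb U$ such that
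\[
P_iu^i_t=x^i_t,\qquad x^i_{t+1}=B_iu^i_t .
\]
The fraction $1-|u^i_t|$ stays parked at $d_i$, and $|u_t^i|\ge|x_t^i|$. A plan defines a Markov chain on $\mc N$, in which a vehicle chooses among its options in proportion to their flows. Hence plans are exactly the mixtures of single-vehicle trajectories with the given initial distribution.

\subsection{Control objective}
The load of road $e$ at stage $t$ is $\sigma_{t,e}:=\avg(\bu_{t,e})$, and its latency is $\ell_e(\sigma_{t,e})$.
\begin{assumption}\label{as:ell}
Each $\ell_e\in C^2([0,1])$ is convex and non-decreasing, with $\tau_e:=\ell_e(0)>0$. There is a constant $\chi\ge0$ such that $\sigma\ell_e''(\sigma)^2\le\chi\,\ell_e'(\sigma)$ for all $e$ and $\sigma\in[0,1]$.
\end{assumption}
\begin{definition}
A latency is of \emph{type} $(\xi,\zeta)$, where $\xi,\zeta\ge0$, if $(\sigma+\zeta)\ell''(\sigma)\le\xi\ell'(\sigma)$ on $[0,1]$.
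\end{definition}
The BPR latency $\ell(\sigma)=c_1+c_2(\sigma+\zeta)^{\xi+1}$, with background traffic $\zeta$, is of type $(\xi,\zeta)$. Affine latencies are of every type, and every $C^2$ latency with $\ell'\geq\ell'(0)>0$ is of some type. A convex $C^2$ latency of type $(\xi,\zeta)$ satisfies the curvature bound with $\chi=\xi\max\ell''$. Affine latencies satisfy it with $\chi=0$.

As in \cite{bg}, agent $i$ knows a next road from every node $a\ne d_i$, and following these roads leads to $d_i$. Let $[\mu_i]_a$ be the free-flow time of this known path. Let $\ukp_i(x)$ be the input that sends the mass $x_a$ along the next road from each $a$. With $\tau:=(\tau_e)_{e\in\mc E}$,
\begin{equation}\label{eq:kp}
\mu_i^\top x-\mu_i^\top B_i\ukp_i(x)=\tau^\top\ukp_i(x),\qquad |\ukp_i(x)|=|x|.
\end{equation}
In the game $\mc G(\bx)$, each agent chooses a plan from $x^i$ to minimize
\[
J_i:=g_i(\mu_i^\top x^i_{T+1})+\sum_{t=1}^T\Big(f_i(u^i_t)+\sum_{e\in\mc E}u^i_{t,e}\,\ell_e(\sigma_{t,e})\Big).
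\]
Since $x^i_t=P_iu^i_t$, the local cost $f_i$ may also depend on the state.
\begin{assumption}\label{as:cost}
The functions $f_i$ and $g_i$ are convex and continuous, and $g_i(0)=0$. There are constants $\eta,L_S\ge0$ and $M_F\ge m_F\ge1+L_S$ such that, for all $i$, $u$, $x$ and $s\le s'$,
\begin{gather*}
f_i(u)\ge\eta|u|,\qquad f_i(\ukp_i(x))\le L_S\,\tau^\top\ukp_i(x),\\
m_F(s'-s)\le g_i(s')-g_i(s)\le M_F(s'-s).
\end{gather*}
\end{assumption}
The costs in \cite[Thm.~1]{bg} satisfy Assumption~\ref{as:cost} with $\eta=0$. A positive $\eta$ is a charge per step.

We call the destinations \emph{absorbing} if no equilibrium plan sends flow out of $d_i$. This holds whenever each $f_i$ is non-decreasing in every coordinate, for instance if $f_i\equiv0$. Indeed, stopping every trajectory at its first visit to $d_i$ would otherwise lower $J_i$ strictly. We will use the constants
\begin{gather*}
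\tau_{\min}:=\min_e\tau_e,\qquad \ut:=\tau_{\min}+\eta,\qquad \bar\mu:=\max_{i,a}[\mu_i]_a,\\
\bar m:=\max\Big\{M_F,\ L_S+\max_e\frac{\ell_e(1)+\ell_e'(1)/N}{\tau_e}\Big\},\qquad H_0:=\frac{\bar m\bar\mu}{\ut}.
\end{gather*}
Note that $H_0$ does not depend on $T$. We set $H:=\min\{T,H_0\}$ if the destinations are absorbing, and $H:=H_0$ otherwise.

\subsection{Nash equilibria}
Each $J_i$ is continuous and convex in the plan of agent $i$, and the sets of plans are non-empty, compact and convex. Thus $\mc G(\bx)$ has a Nash equilibrium (NE) \cite{rosen}. The marginal latencies on road $e$ are
\[
F_e(z):=\ell_e(\sigma)\ones+\tfrac1N\ell_e'(\sigma)z,\qquad z\in[0,1]^N,\quad\sigma=\avg(z).
\]
We let $F$ stack the maps $F_e$, and $B$, $\ukp$ stack the maps $B_i$, $\ukp_i$. We also write $f(\by):=\sum_if_i(y^i)$, $g(\bx):=\sum_ig_i(\mu_i^\top x^i)$ and $\tau^\top\by:=\sum_i\tau^\top y^i$. Every plan is extended by $\bu_{T+1}:=\ukp(\bx_{T+1})$. The proofs of all statements are collected in the Appendix.

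\begin{lemma}\label{le:ne}
Let Assumptions~\ref{as:ell} and \ref{as:cost} hold, and let $\bu$ be a NE of $\mc G(\bx)$. For every plan $\bv$ from $\bx$,
\begin{equation}\label{eq:vi}
\sum_{t=1}^T\big(\langle F(\bu_t),\bv_t-\bu_t\rangle+f(\bv_t)-f(\bu_t)\big)+g(B\bv_T)-g(B\bu_T)\ge0 .
\end{equation}
Moreover, $H_0\ge1$ and
\begin{gather}
\sum_{t=1}^T\big(\langle F(\bu_t),\bu_t\rangle+f(\bu_t)\big)+g(B\bu_T)\le\ut H_0|\bx|,\label{eq:cost}\\
\sum_{t=1}^{T+1}|\bu_t|\le H_0|\bx|,\qquad\sum_{t=2}^{T+1}|\bu_t|\le H|\bx|,\label{eq:mass}\\
|\bu_t|\le H_0(1-1/H_0)^{t-1}|\bx|\qquad(1\le t\le T+1).\label{eq:decay}
\end{gather}
\end{lemma}

\section{An approximate potential}\label{sec:pot}
In this section we fix a road that satisfies Assumption~\ref{as:ell} and drop its index. Define
\[
\Phi(z):=N\int_0^{\sigma}\ell(s)\,ds+\frac{\ell'(\sigma)}{2N}\|z\|^2,\qquad\sigma=\avg(z).
\]
The first term is Beckmann's potential \cite{beckmann}. For affine $\ell$, $\Phi$ is the exact potential of \cite{cominetti,bg}. Adding road-wise inequalities to \eqref{eq:vi} is the method of local smoothness \cite{rs}, and approximate potentials are familiar from unsplittable games \cite{gp}. Here we need the error to be very small, since it is incurred at every stage of the plan, whereas the closed loop gains only the cost of the first stage.

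For $z,y\in[0,1]^N$ with $\sigma=\avg(z)$ and $\alpha=\avg(y)$, let
\[
D:=\int_\alpha^\sigma(s-\alpha)\ell'(s)\,ds\ge0,\qquad R:=\frac{\|y\|^2}{2N}\big(\ell'(\sigma)-\ell'(\alpha)\big)-ND .
\]
\begin{lemma}\label{le:pot}
We have $\langle F(z),y-z\rangle\le\Phi(y)-\Phi(z)+R$. For every $K\ge0$,
\begin{equation}\label{eq:R}
R\le\frac{\chi\|y\|^2}{8N(N+K)}+KD .
\end{equation}
\end{lemma}
With $K=0$, the error is at most $\chi|y|/(8N^2)$. It is of second order in $1/N$ because it arises only when the aggregate load changes, and the Beckmann term penalizes that change with weight $N$.

In receding horizon, the flow at a given instant is predicted only $T$ times before it is applied. The next lemma shows that the errors of these revisions telescope when $T$ is small.
\begin{lemma}\label{le:storage}
Let $\ell$ be of type $(\xi,\zeta)$ with $\zeta>0$ and
\begin{equation}\label{eq:short}
2\xi(\xi+2)\,T\le N\zeta .
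\end{equation}
Set $\beta:=\xi/\zeta$ and $\psi_t(s):=(t-1)\beta^2s^2\ell'(s)/N$. Then $\psi_t(\sigma)+R\le\psi_{t+1}(\alpha)$ for $1\le t\le T$.
\end{lemma}
Finally, we need a quantitative form of the monotonicity result \cite[Lemma~4]{bg}.
\begin{lemma}\label{le:mono}
Let $\ell$ be of type $(\xi,\zeta)$ with
\begin{equation}\label{eq:mono}
\zeta\ge\max\Big\{\frac{\xi^2-8}{8N},\frac{\xi-2}{2N}\Big\}.
\end{equation}
Then $\langle F(z)-F(y),z-y\rangle\ge(\ell(\sigma)-\ell(\alpha))(\sigma-\alpha)\ge D$.
\end{lemma}

\section{Receding horizon routing}\label{sec:rh}
\subsection{Stability of the closed loop}\label{sec:stab}
At time $k$, the agents select a NE $\bu(k)$ of $\mc G(\bx(k))$ and apply its first input:
\begin{equation}\label{eq:loop}
\bx(k+1)=B\bu_1(k).
\end{equation}
The selection is arbitrary and may depend on the past.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:ell} and \ref{as:cost} hold, and suppose that one of the following conditions is met.
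\begin{enumerate}
\item[(i)] (Many agents.) $\theta:=\chi H/(8N^2\ut)<1$.
\item[(ii)] (Short horizon.) All latencies are of type $(\xi,\zeta)$, where $\zeta>0$ and \eqref{eq:short} holds. Set $\theta:=0$.
\item[(iii)] (Long horizon.) All latencies are of type $(\xi,\zeta)$, where \eqref{eq:mono} holds, $T\ge2$, and $4\chi H_0^4e^{-T/H_0}\le N\ut$. Set $\theta:=1/2$.
\item[(iv)] (Small initial state.) $\chi H_0^3|\bx(0)|\le4N^2\ut$. Set $\theta:=1/2$.
\end{enumerate}
Let $\beta:=\xi/\zeta$ in case (ii) and $\beta:=0$ otherwise. If
\begin{equation}\label{eq:term}
m_F\ge L_S+\max_{e\in\mc E}\frac1{\tau_e}\Big(\int_0^1\ell_e(s)\,ds+\frac{2+\beta}{4N}\,\ell_e'(1)\Big),
\end{equation}
then the solutions of \eqref{eq:loop} satisfy
\[
|\bx(k)|\le H_0\lambda^k|\bx(0)|\quad\text{for all }k\ge0,\qquad\lambda:=1-\frac{1-\theta}{H_0}.
\]
In particular, the origin is locally exponentially stable for all $N$ and $T$, and it is globally exponentially stable in cases (i)--(iii).
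\end{theorem}
The proof uses the sum of the functions $\Phi_e$, the local costs and the terminal costs along the equilibrium plan as a Lyapunov function. The comparison with the shifted plan follows the usual MPC argument \cite{rawlings,bg}, and the treatment of the error follows relaxed dynamic programming \cite{grune}.

\begin{remark}
For $\ell_e(\sigma)=\tau_e+k_e\sigma$, condition (i) holds with $\chi=\theta=0$, and \eqref{eq:term} becomes
\[
m_F\ge1+L_S+\tfrac{N+1}{2N}\max_e(k_e/\tau_e).
\]
The condition in \cite[Thm.~1]{bg} has $(\max_ek_e)/\tau_{\min}$ in place of $\max_e(k_e/\tau_e)$, so it implies ours.
\end{remark}
\begin{remark}
Condition (i) does not require a monotone game, and it holds for all horizons once $8N^2\ut>\chi H_0$. Condition (ii) does not involve the network. For the quartic BPR latency it reads $\zeta\ge30T/N$. Under \eqref{eq:mono}, condition (iii) covers every $N$ and all but finitely many horizons.
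\end{remark}
\begin{remark}\label{re:charge}
If the $f_i$ are non-decreasing, condition (i) can be enforced for every network, $N$ and $T$ by adding the charge $\eta|u|$ with $\eta=\chi T/(4N^2)$ to each $f_i$. This gives $\theta\le1/2$, and it raises $L_S$ in \eqref{eq:term} by at most $\eta/\tau_{\min}$.
\end{remark}

The next result covers the costs used in the simulations of \cite{bg}.
\begin{corollary}\label{co:finite}
In the setting of Theorem~\ref{th:main}, let $f_i(u)=\eta|u|$ and $g_i(s)=m_Fs$. Let the integer $k_0\ge0$ satisfy $2H_0^2\lambda^{k_0}\max_e\ell_e'(1)<\ut$. Then $\bx(k)=0$ for all $k\ge k_0+|\mc N|-1$.
\end{corollary}

\subsection{Finitely many vehicles}\label{sec:sampled}
Now let each population consist of $V$ vehicles, and let $\bx(k)$ be their empirical distribution. Once a NE of $\mc G(\bx(k))$ has been selected, every vehicle independently makes one move of the Markov chain of its population's plan. The system \eqref{eq:loop} describes only the conditional mean of this process.

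Suppose that $\ell_e\in C^3$ and $f_i,g_i\in C^2$. Let $\Lambda_{\rm loc}$ bound the Hessian norms of the maps $u\mapsto f_i(u)+g_i(\mu_i^\top B_iu)$ on $\mathbb U$, and define
\[
\Lambda:=\Lambda_{\rm loc}+\max_{e,\sigma}\Big(\frac{2\ell_e'}{N}+\frac{8\ell_e''+2|\ell_e'''|+\beta\,|(\sigma^2\ell_e')''|}{4N^2}\Big).
\]
\begin{theorem}\label{th:sampled}
In addition to this smoothness, let the hypotheses of Theorem~\ref{th:main} hold in case (i) or (ii), and let
\[
\theta_V:=\theta+\frac{\Lambda H}{2V\ut}<1,\qquad\lambda_V:=1-\frac{1-\theta_V}{H_0}.
\]
Then $\E|\bx(k)|\le H_0\lambda_V^k|\bx(0)|$. With probability at least $1-NVH_0\lambda_V^k$, all vehicles are at their destinations from time $k$ on. In particular, they all arrive in finite time almost surely.
\end{theorem}
For a fixed network and fixed linear local and terminal costs, case (i) gives $\theta_V=O(1/N^2+1/(NV))$, uniformly in $T$. For large $N$, the theorem thus applies even if every agent is a single vehicle.

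\subsection{Tightness of the conditions}\label{sec:tight}
For affine latencies, no condition on the horizon is needed. For nonlinear latencies, $F_e$ is not a gradient, and a slowly traversed closed sequence of flows can make postponing the departure attractive to all agents at once.
\begin{lemma}\label{le:chain}
Let $\ell$ satisfy Assumption~\ref{as:ell} and not be affine on $[0,1/4]$. There are $c,C_1>0$, depending only on $\ell$, with the following property. For all $N\ge2$ and $T\ge C_1N$, there are $z_1,\dots,z_{T+1}\in[0,1/4]^N$ with $z_1=z_T=z_{T+1}=0$ such that
\[
\Gamma_i:=\sum_{t=1}^T[F(z_t)]_i\,(z^i_{t+1}-z^i_t)\ge\frac{cT}{N^2}\qquad\text{for every }i.
\]
\end{lemma}

\begin{theorem}\label{th:tight}
Let $\ell$ be as in Lemma~\ref{le:chain}. There is $C>0$, depending only on $\ell$, such that for all $N\ge2$, $\tau_{\min}>0$, $\eta\ge0$ and
\[
T\ge C\,(N+\ut N^2)
\]
there exist:
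\begin{itemize}
\item a network with $T+4$ nodes, one common destination and least free-flow time $\tau_{\min}$, in which three roads have latency $\tau_{\min}+\ell-\ell(0)$ and the others are affine;
\item $C^\infty$ convex local costs $f_i$ that satisfy Assumption~\ref{as:cost} with the given $\eta$ and some $L_S$;
\item a state $\bar\bx$ with $|\bar x^i|=1$ for all $i$, and a number $m^*$,
\end{itemize}
with the following property. For all known paths and all terminal costs with $m_F\ge m^*$, the destination is absorbing and $\mc G(\bar\bx)$ has a NE $\bar\bu$ with $B\bar\bu_1=\bar\bx$. Hence \eqref{eq:loop} has a solution along which no vehicle ever arrives. If $\ell$ is of a type that satisfies \eqref{eq:mono}, this NE is unique.
\end{theorem}

To compare the two theorems, fix a BPR latency $\ell$ with $c_2,\xi,\zeta>0$. Consider all instances with absorbing destinations whose latencies are affine or equal to $\ell$ up to a constant. By Theorem~\ref{th:main}, every horizon
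\[
T<\max\Big\{\frac{N\zeta}{2\xi(\xi+2)},\ \frac{8\ut N^2}{\chi}\Big\}
\]
is globally stabilizing on all of them, given a large enough terminal weight. By Theorem~\ref{th:tight}, no horizon $T\ge C(N+\ut N^2)$ is. The threshold is therefore of order $N+\ut N^2$. It also follows that the charge in Remark~\ref{re:charge} has the optimal order when $T$ is large compared with $N+\tau_{\min}N^2$. There is no conflict with condition (iii), since the network in Theorem~\ref{th:tight} grows with $T$.

\section{Conclusion}
Receding horizon Nash routing does not need a potential. With a large enough terminal weight and under Assumptions~\ref{as:ell} and \ref{as:cost}, it is locally exponentially stable, and globally so under explicit conditions on the number of agents and the horizon. These conditions cannot be dropped, even when the equilibrium is unique. Our constants are worst-case bounds and may be conservative on a given network. The counterexample relies on specially designed local costs, and we do not know whether global convergence can fail when $f_i\equiv0$. As in \cite[Sec.~V]{bg}, shared capacity constraints are not included.

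\appendix
\subsection{Proofs of Section~\ref{sec:model}}
\emph{Proof of Lemma~\ref{le:ne}:}
Agent $i$ cannot gain by moving from $u^i$ to $u^i+s(v^i-u^i)$, $s\in(0,1]$. Bound the convex terms $f_i$ and $g_i$ by their chords, divide by $s$, and let $s\to0$. Summing over $i$ gives \eqref{eq:vi}.

For any state $\bx'$, with $\by=\ukp(\bx')$, and any $\bz\in\mathbb U^N$, Assumption~\ref{as:cost} and \eqref{eq:kp} give
\begin{gather}
\ut|\bx'|\le\tau^\top\by+f(\by)\le m_F\tau^\top\by\le g(\bx')\le\ut H_0|\bx'|,\label{eq:a1}\\
\langle F(\bz),\by\rangle+f(\by)\le\bar m\,\tau^\top\by\le\ut H_0|\bx'|.\label{eq:a2}
\end{gather}
In particular, $H_0\ge1$. Fix $t\le T$, and let $\bv$ agree with $\bu$ before stage $t$ and follow the known paths afterwards. By \eqref{eq:vi}, \eqref{eq:a2} and a telescoping use of \eqref{eq:kp},
\[
\sum_{s=t}^T\big(\langle F(\bu_s),\bu_s\rangle+f(\bu_s)\big)+g(\bx_{T+1})\le\bar m\sum_{s=t}^T\tau^\top\bv_s+g(B\bv_T)\le\bar m\sum_i\mu_i^\top x^i_t\le\ut H_0|\bx_t|.
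\]
The case $t=1$ is \eqref{eq:cost}. Let $S_t:=\sum_{s=t}^{T+1}|\bu_s|$. By \eqref{eq:a1}, the left-hand side above is at least $\ut S_t$. Thus $S_t\le H_0|\bx_t|\le H_0|\bu_t|$, and so $S_{t+1}\le(1-1/H_0)S_t$. This proves \eqref{eq:decay}, and \eqref{eq:mass} with $H_0$ in place of $H$. If the destinations are absorbing, then $|\bu_t|=|\bx_t|$ is non-increasing in $t$, so also $S_2\le T|\bx|$. \qedd

\subsection{Proofs of Section~\ref{sec:pot}}
\emph{Proof of Lemma~\ref{le:pot}:}
We have
\[
\langle F(z),y-z\rangle=N\ell(\sigma)(\alpha-\sigma)+\frac{\ell'(\sigma)}{2N}\big(\|y\|^2-\|z\|^2-\|y-z\|^2\big).
\]
Integration by parts gives $\ell(\sigma)(\alpha-\sigma)=\int_\sigma^\alpha\ell-D$. Dropping the term in $\|y-z\|^2$ proves the first claim.

If $\sigma\le\alpha$ or $\alpha=0$, then $R\le0$ and \eqref{eq:R} holds. Let $0<\alpha<\sigma$ and $s\in[\alpha,\sigma]$. Since $\ell'$ is non-decreasing, Assumption~\ref{as:ell} gives $\ell''\le\sqrt{\chi\ell'(s)/\alpha}$ on $[\alpha,s]$. Therefore
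\[
\big(\ell'(s)-\ell'(\alpha)\big)\,\ell''(s)\le\frac\chi\alpha\,(s-\alpha)\,\ell'(s).
\]
Integrating over $[\alpha,\sigma]$ yields $(\ell'(\sigma)-\ell'(\alpha))^2\le2\chi D/\alpha$. The number $Q:=\|y\|^2/N$ is at most $\alpha$, because $y\in[0,1]^N$. Hence
\[
R-KD\le\sqrt{\chi QD/2}-(N+K)D\le\frac{\chi Q}{8(N+K)},
\]
where the last step maximizes over $D\ge0$. \qedd

\emph{Proof of Lemma~\ref{le:storage}:}
If $\sigma\le\alpha$, then $R\le0$, and the claim holds because $\psi_t(s)$ is non-decreasing in both $s$ and $t$. Let $\sigma>\alpha$. The type condition gives $\ell''\le\beta\ell'$ and $s\ell''(s)\le\xi\ell'(s)$, and \eqref{eq:short} reads $2(\xi+2)\beta T\le N$. Thus
\[
\psi_t'(s)\le\frac{T\beta^2}{N}(2+\xi)\,s\ell'(s)\le\frac\beta2\,s\ell'(s),\qquad
\frac{\|y\|^2}{2N}\big(\ell'(\sigma)-\ell'(\alpha)\big)\le\frac\beta2\int_\alpha^\sigma s\ell'(s)\,ds .
\]
Adding these bounds gives
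\begin{equation}\label{eq:st}
\psi_t(\sigma)-\psi_t(\alpha)+R\le\int_\alpha^\sigma\big[\beta s-N(s-\alpha)\big]\ell'(s)\,ds .
\end{equation}
Since $\beta<N$, the integral is non-positive if $\alpha=0$. If $\alpha>0$, the bracket is positive only for $s<\alpha/(1-\beta/N)$, and its positive part has integral at most $\beta^2\alpha^2/(2(N-\beta))$. The function $s^{-\xi}\ell'(s)$ is non-increasing, so $\ell'(s)\le(1-\beta/N)^{-\xi}\ell'(\alpha)$ in this range. By Bernoulli's inequality, $(1-\beta/N)^{\xi+1}\ge1-(\xi+1)\beta/N\ge1/2$. The right-hand side of \eqref{eq:st} is therefore at most $\beta^2\alpha^2\ell'(\alpha)/N=\psi_{t+1}(\alpha)-\psi_t(\alpha)$. \qedd

\emph{Proof of Lemma~\ref{le:mono}:}
Let $z\in[0,1]^N$ and $s:=|z|$, so that $\|z\|\le\min\{s,\sqrt s\}$. We claim that $\xi\|z\|\le2(s+N\zeta)$. For $s\le1$, this follows from $\xi-2\le2N\zeta$. For $s\ge1$, we argue as in \cite{bg}: by \eqref{eq:mono}, the function $4(s+N\zeta)^2-\xi^2s$ is non-negative at $s=1$ and non-decreasing afterwards. The claim and the type condition give $\ell''\|z\|\le2N\ell'$, with derivatives evaluated at $\avg(z)$.

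We can thus write $\ell''z=2N\ell'\,n$ for a vector $n\ge0$ with $\|n\|\le1$. For $h\in\R^N$ and $\varsigma:=\ones^\top h$, the Jacobian of $F$ satisfies
\[
h^\top\nabla F(z)h=\frac{\ell'}N\big(\|h\|^2+\varsigma^2+2\varsigma\,n^\top h\big)\ge\frac{\ell'}N\|h+\varsigma n\|^2\ge\frac{\ell'}{N^2}\,\varsigma^2(1+\ones^\top n)^2\ge\ell'\avg(h)^2 .
\]
Integrating along the segment from $y$ to $z$ proves the first inequality. The second follows from $D=\int_\alpha^\sigma(\ell(\sigma)-\ell(s))\,ds$. \qedd

\subsection{Proofs of Section~\ref{sec:rh}}
\emph{Proof of Theorem~\ref{th:main}:}
In case (ii), let $\psi_{t,e}$ be the function of Lemma~\ref{le:storage} for road $e$. In the other cases, let $\psi_{t,e}:=0$. For inputs $\by$ and plans $\bv$, define
\begin{gather*}
p_t(\by):=f(\by)+\sum_e\big(\Phi_e(\by_e)+\psi_{t,e}(\avg\by_e)\big),\\
W(\bv):=\sum_{t=1}^Tp_t(\bv_t)+g(B\bv_T),\qquad W^+(\bv):=\sum_{t=1}^Tp_{t+1}(\bv_t)+g(B\bv_T).
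\end{gather*}
Note that $p_t$ is non-decreasing in $t$ and that $p_1(\by)\ge\ut|\by|$.

\emph{Step 1: comparison with an arbitrary plan.} Let $\bw$ be a NE and $\bv$ a plan from the same state. In \eqref{eq:vi}, apply Lemma~\ref{le:pot} with $z=\bw_{t,e}$ and $y=\bv_{t,e}$ for every $t$ and $e$. Bounding $R$ by Lemma~\ref{le:storage} in case (ii), and by \eqref{eq:R} with $K=0$ otherwise, we obtain
\begin{equation}\label{eq:cmp}
W(\bw)\le W^+(\bv)+\delta\sum_{t=1}^T\|\bv_t\|^2,\qquad
\delta:=\begin{cases}0&\text{in case (ii)},\\ \chi/(8N^2)&\text{otherwise}.\end{cases}
\end{equation}
In case (iii), \eqref{eq:R} and Lemma~\ref{le:mono} also give, for every $K\ge0$,
\begin{equation}\label{eq:cmpK}
W(\bw)\le W^+(\bv)+\frac{\chi\sum_t\|\bv_t\|^2}{8N(N+K)}+KG,\qquad G:=\sum_{t=1}^T\langle F(\bw_t)-F(\bv_t),\bw_t-\bv_t\rangle .
\end{equation}

\emph{Step 2: the shifted plan.} For $z\in[0,1]^N$ we have $\Phi_e(z)\le|z|\big(\int_0^1\ell_e+\ell_e'(1)/(2N)\big)$. In case (ii), \eqref{eq:short} gives $T\beta^2/N\le\beta/4$, so $\psi_{T+1,e}(\avg z)\le\beta\ell_e'(1)|z|/(4N)$. Hence, for any state $\bx'$ and $\by=\ukp(\bx')$, \eqref{eq:term} and \eqref{eq:kp} imply
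\begin{equation}\label{eq:clf}
p_{T+1}(\by)\le m_F\tau^\top\by\le g(\bx')-g(B\by).
\end{equation}
Let $\bu$ be a NE of $\mc G(\bx)$. The shifted sequence $\bv_t:=\bu_{t+1}$, $1\le t\le T$, is a plan from $\bx^+:=B\bu_1$. By \eqref{eq:clf} with $\bx'=\bx_{T+1}$,
\begin{equation}\label{eq:shift}
W^+(\bv)\le W(\bu)-p_1(\bu_1)\le W(\bu)-\ut|\bx| .
\end{equation}

\emph{Step 3: bounds on $W$.} Every NE $\bu$ of $\mc G(\bx)$ satisfies
\begin{equation}\label{eq:sand}
\ut|\bx|\le W(\bu)\le\ut H_0|\bx| .
\end{equation}
The lower bound follows from $W(\bu)\ge p_1(\bu_1)$. Outside case (ii), the upper bound follows from \eqref{eq:cost} and $\Phi_e(z)\le\langle F_e(z),z\rangle$. In case (ii), apply \eqref{eq:cmp} to the plan that follows the known paths. Telescoping \eqref{eq:clf} along it gives $W(\bu)\le g(\bx)$, and \eqref{eq:a1} concludes.

\emph{Step 4: decrease.} Let $\bu$ and $\bv$ be as in Step 2, and let $\bw$ be any NE of $\mc G(\bx^+)$. We show that
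\begin{equation}\label{eq:dec}
W(\bw)\le W(\bu)-(1-\theta)\ut|\bx| .
\end{equation}
With \eqref{eq:sand}, this gives $W(\bu(k+1))\le\lambda W(\bu(k))$, and the theorem follows.

In cases (i) and (ii), \eqref{eq:mass} gives $\sum_t\|\bv_t\|^2\le\sum_t|\bv_t|\le H|\bx|$. Since $\delta H=\theta\ut$, \eqref{eq:dec} follows from \eqref{eq:cmp} and \eqref{eq:shift}.

In case (iv), we use $\sum_t\|\bv_t\|^2\le H_0^2|\bx|^2$ instead. Then \eqref{eq:dec} holds whenever $\chi H_0^2|\bx|\le4N^2\ut$. This requirement is met at all times by induction, because \eqref{eq:dec} at the earlier times and \eqref{eq:sand} give $|\bx(k)|\le H_0|\bx(0)|$.

In case (iii), write \eqref{eq:vi} for $\bw$ against $\bv$, and for $\bu$ against the plan $(\bu_1,\bw_1,\dots,\bw_{T-1})$. Adding the two inequalities gives
\[
G\le\langle F(\bv_T),\bv_T-\bw_T\rangle+f(\bv_T)-f(\bw_T)+g(B\bv_T)-g(B\bv_{T-1})+g(B\bw_{T-1})-g(B\bw_T).
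\]
Here $\bv_T=\ukp(B\bv_{T-1})$, so $g(B\bv_T)\le g(B\bv_{T-1})$. Dropping the non-positive terms and using \eqref{eq:a1}, \eqref{eq:a2} and $|B\bw_{T-1}|\le|\bw_T|$, we get $G\le\ut H_0(|\bv_T|+|\bw_T|)$. With $\varrho:=1-1/H_0$, \eqref{eq:decay} and $|\bx^+|\le|\bu_2|$ give
\[
|\bv_T|\le H_0\varrho^T|\bx|,\qquad|\bw_T|\le H_0\varrho^{T-1}|\bx^+|\le H_0^2\varrho^T|\bx| .
\]
Thus $G\le2\ut H_0^3e^{-T/H_0}|\bx|$. Choose $K:=\chi H_0/(2N\ut)$. The first error term in \eqref{eq:cmpK} is at most $\ut|\bx|/4$ by \eqref{eq:mass}, and so is the second by condition (iii). Now \eqref{eq:dec} follows from \eqref{eq:shift}. \qedd

\emph{Proof of Corollary~\ref{co:finite}:}
Fix an agent $i$, and let $\nu_t(a)$ be its optimal cost from node $a$ over $t$ stages at free flow. That is, $\nu_t(d_i)=0$ and, for $a\ne d_i$,
\[
\nu_0(a)=m_F[\mu_i]_a,\qquad\nu_t(a)=\min_{(a,b)\in\mc E}\big(\tau_{(a,b)}+\eta+\nu_{t-1}(b)\big).
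\]
On the known paths, $m_F\tau_e\ge(1+L_S)\tau_e\ge\tau_e+\eta$. Hence $\nu_1\le\nu_0$ and, by induction, $\nu_T\le\nu_{T-1}$.

Let $k\ge k_0$ and $\bu=\bu(k)$. By the first-order optimality condition of agent $i$, every trajectory in its plan is a cheapest one from its starting node, for the road costs $[F_e(\bu_{t,e})]_i+\eta$ and the terminal cost $\nu_0$. These road costs exceed $\tau_e+\eta$ by an amount between $0$ and $2\ell_e'(1)\sigma_{t,e}\le2\ell_e'(1)|\bu_t|/N$. By \eqref{eq:mass}, Theorem~\ref{th:main} and $|\bx(0)|\le N$, the total excess along any trajectory is less than $\ut$. If the first input uses the road $(a,b)$, then
\[
\ut+\nu_T(b)\le\tau_{(a,b)}+\eta+\nu_{T-1}(b)<\nu_T(a)+\ut .
\]
The destinations are absorbing, so the maximum of $\nu_T$ over the support of $x^i(k)$ decreases strictly until that support is empty. This takes at most $|\mc N|-1$ steps. \qedd

\emph{Proof of Theorem~\ref{th:sampled}:}
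Condition on the past, including the current state $\bx$ and the selected NE $\bu$. Attach to each vehicle the Markov chain of $(u^i_t)_{t=1}^{T+1}$, started at its position. For each vehicle, form the vector in $\mathbb U$ of the conditional probabilities of taking each road at stage $t+1$, given its first move. Let $\hat v^i_t$ be the average of these vectors over population $i$.

Then $\hat\bv$ is a plan from the realized next state, and $\E\hat\bv_t=\bu_{t+1}$. The $NV$ vectors are independent, and each has squared Euclidean norm at most its $1$-norm. Therefore
\[
\E\|\hat v^i_t-u^i_{t+1}\|^2\le|u^i_{t+1}|/V .
\]
A direct computation gives
\[
\frac{\partial^2\Phi_e}{(\partial z^i)^2}=\frac{2\ell_e'}N+\frac{2\ell_e''z^i}{N^2}+\frac{\ell_e'''\|z\|^2}{2N^3},\qquad
\frac{\partial^2\psi_{t,e}(\avg z)}{(\partial z^i)^2}\le\frac{\beta\,|(\sigma^2\ell_e')''|}{4N^2}.
\]
Thus each of the functions $p_2,\dots,p_T$ and $p_{T+1}+g\circ B$ has Hessian at most $\Lambda I$ with respect to the input of any one agent. Replace the random inputs by their means, one agent at a time. Independence and Taylor's theorem give
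\[
\E W^+(\hat\bv)\le W^+(\bv)+\frac{\Lambda}{2V}\sum_{t=2}^{T+1}|\bu_t|,
\]
where $\bv$ is the shifted plan. Apply \eqref{eq:cmp} to $\hat\bv$ and the next NE $\bw$, and use $\|\hat\bv_t\|^2\le|\hat\bv_t|$. With \eqref{eq:shift} and \eqref{eq:mass}, we obtain
\[
\E W(\bw)\le W(\bu)-(1-\theta_V)\ut|\bx|\le\lambda_VW(\bu).
\]
The bound on $\E|\bx(k)|$ follows from \eqref{eq:sand}. A non-zero state has $|\bx|\ge1/V$, and $|\bx(0)|\le N$, so Markov's inequality gives $\mathbb P[\bx(k)\ne0]\le NVH_0\lambda_V^k$. By \eqref{eq:mass}, the only NE of $\mc G(0)$ is the zero plan, so the origin is never left. \qedd

\emph{Proof of Lemma~\ref{le:chain}:}
Choose $s_0\in(0,1/4)$ with $\ell''(s_0)>0$, and $r>0$ with $[s_0-r,s_0+2r]\subset[0,1/4]$. Then
\[
c_0:=r^2\big(\ell'(s_0+r)-\ell'(s_0)\big)/8>0 .
\]
Choose $\gamma\in\R^N$ with $\ones^\top\gamma=0$ and $1/2\le|\gamma_i|\le1$. It can be formed from pairs $(1,-1)$ and, for odd $N$, one triple $(1,-\frac12,-\frac12)$. On the plane $z=s\ones+h\gamma$, consider the one-form
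\[
[F(z)]_i\,dz^i=\Big(\ell(s)+\frac{s+\gamma_ih}N\,\ell'(s)\Big)(ds+\gamma_i\,dh).
\]
Its exterior derivative is
\[
\Big[\gamma_i\Big(\ell'(s)+\frac{s\ell''(s)}N\Big)+\frac{\gamma_i^2h\,\ell''(s)}N\Big]\,ds\wedge dh .
\]
Starting from $(s_0,0)$, traverse the boundary of $[s_0,s_0+r]\times[0,r]$ counterclockwise, and then that of $[s_0,s_0+r]\times[-r,0]$ clockwise. In Green's formula, the terms independent of $h$ cancel. The integral over this loop of eight segments is therefore $8\gamma_i^2c_0/N\ge2c_0/N$, for every $i$.

The coefficient $[F(z)]_i$ is Lipschitz in $(s,h)$, uniformly in $N$ and $i$. Hence there is $C_0>0$, depending only on $\ell$, such that a left Riemann sum with $n$ equal steps has error at most $C_0/n$ on each of the eight segments, and on the segment between $(0,0)$ and $(s_0,0)$. Take $n:=\lceil8C_0/c_0\rceil N$. The Riemann sum over the loop is then at least $c_0/N$.

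Let $T\ge32n$, and define the sequence $z_t$ as follows. Go from $(0,0)$ to $(s_0,0)$ in $\lfloor T/4\rfloor$ equal steps. Traverse the discretized loop $\lfloor T/(32n)\rfloor$ times. Return to $(0,0)$ in $\lfloor T/4\rfloor$ equal steps, and stay there. This takes at most $3T/4\le T-1$ steps. The integrals over the outward and return segments cancel, so
\[
\Gamma_i\ge\frac{c_0T}{64nN}-\frac{16C_0}T=\frac{2cT}{N^2}-\frac{16C_0}T,\qquad c:=\frac{c_0}{128\lceil8C_0/c_0\rceil}.
\]
The claim follows when also $T\ge4N\sqrt{C_0/c}$. \qedd

\emph{Proof of Theorem~\ref{th:tight}:}
Let $C:=\max\{C_1,1/c,2\}$, and take the sequence $z_t$ of Lemma~\ref{le:chain}. Then $T\ge4$ and $\Gamma_i\ge\ut$ for all $i$.

\emph{Step 1: the network.} The nodes are $b_1,b_2,b_3$, $a_1,a_2$, $q_3,\dots,q_T$ and the destination $d=:q_{T+1}$. With indices modulo $3$, there are \emph{forward} roads $(b_j,b_{j+1})$, \emph{backward} roads $(b_{j+1},b_j)$, and a set $\mc X$ of \emph{exit} roads $(b_j,d)$. There are also \emph{clock} roads
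\[
\mc C_1:=\{(a_1,a_2),(a_2,a_1)\},\quad\mc C_2:=\{(a_1,q_3),(a_2,q_3)\},\quad\mc C_t:=\{(q_t,q_{t+1})\}\ \ (3\le t\le T).
\]
The forward roads have latency $\tau_{\min}+\ell-\ell(0)$. The others have latency $\tau_{\min}+\varepsilon\sigma$, with $\varepsilon>0$ fixed below. Two return roads, which make the network strongly connected, are added in Step 5.

\emph{Step 2: the plan.} Let $\bar x^i$ have mass $1/4$ at each $b_j$ and mass $1/8$ at each $a_j$. For $t\le T$, the input $\bar u^i_t$ spreads mass $1/4$ evenly over $\mc C_t$. For $t<T$, it also puts $z^i_t$ on each forward road and $1/4-z^i_t$ on each backward road. For $t=T$, it also puts $1/4$ on each exit road. This is a plan from $\bar x^i$ with $B_i\bar u^i_1=\bar x^i$. It ends at the origin, so $\bar u^i_{T+1}=0$.

Fix $i$ and drop it from the notation. Let $c_t\in\R^{\mc E}$ have entries $[F_e(\bar\bu_{t,e})]_i+\eta$, and let
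\[
S:=\sum_{t=1}^T\langle c_t,\bar u_{t+1}-\bar u_t\rangle .
\]
Adding a constant to $\ell$ does not change $\Gamma_i$. For $\varepsilon=0$ we thus have $S=3\Gamma_i-\ut>0$. Fix $\varepsilon>0$ so small that $S>0$ for all agents. Set $\omega:=S/(2T)$ and $\Delta_t:=\langle c_t,\bar u_{t+1}-\bar u_t\rangle-2\omega$, so that $\sum_{t=1}^T\Delta_t=0$.

\emph{Step 3: the local cost.} We construct $f_i$ as a maximum of affine functions, as in Rockafellar's theorem on cyclic monotonicity \cite{rock}. For constants $M,M'>0$ and $t\le T$, define
\begin{align*}
\pi_t&:=-4\Delta_t\ones_{\mc C_t}-M\sum_{s\le T,\ s\notin\{t,t+1\}}\ones_{\mc C_s}+M'[t\le T-1]\,\ones+TM'[t\le T-2]\,\ones_{\mc X},\\
A_t(u)&:=\omega+\langle\pi_t-c_t,u-\bar u_t\rangle,
\end{align*}
where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. Clearly $A_t(\bar u_t)=\omega>0$. We can make $A_t(\bar u_s)<0$ for every other $s\in\{1,\dots,T+1\}$:
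\begin{itemize}
\item For $s=t+1$, we have $\langle\pi_t,\bar u_{t+1}-\bar u_t\rangle=\Delta_t$, so $A_t(\bar u_{t+1})=-\omega$.
\item For $s=T+1$ and $t<T$, we have $A_t(0)=\omega+\Delta_t+\langle c_t,\bar u_t\rangle-M'$. Fix $M'$ so that these numbers are negative.
\item In the remaining cases, $A_t(\bar u_s)$ equals $-M/4$ plus a term independent of $M$. Fix $M$ so that these numbers are negative.
\end{itemize}
The convex function $\max\{0,A_1,\dots,A_T\}$ thus vanishes near $0$ and equals $A_t$ near $\bar u_t$. Convolve it with a smooth, even probability density of small support. The result $\tilde f$ is $C^\infty$, convex and non-negative, and it retains these two properties. Let $L$ be its Lipschitz constant in the $1$-norm, and set $f_i(u):=\tilde f(u)+\eta\ones^\top u$. Since $f_i(u)\le(L+\eta)|u|$, the conditions on $f_i$ in Assumption~\ref{as:cost} hold for any $L_S\ge(L+\eta)/\tau_{\min}$.

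\emph{Step 4: the plan is a NE.} Fix the plans of the other agents. The stage-$t$ cost of agent $i$ is convex, and its gradient at $\bar u_t$ is $\pi_t$. For every plan $v$ from $\bar x^i$, it follows that
\begin{equation}\label{eq:br}
J_i(v)-J_i(\bar u)\ge\sum_{t=1}^T\langle\pi_t,v_t\rangle+m_F\mu_i^\top B_iv_T-\sum_{t=1}^T\langle\pi_t,\bar u_t\rangle .
\end{equation}
We evaluate single trajectories at the road prices $\pi_t$ and the terminal price $m_F\mu_i$.
\begin{itemize}
\item A trajectory from $a_j$ that reaches $d$ either uses $\mc C_t$ at every stage $t\le T$, or uses $\mc C_{t+1}$ at every stage $t\le T-1$. Since $\sum_t\Delta_t=0$, both cost $(T-1)M'$.
\item A trajectory from $b_j$ that exits at stage $t$ costs $(T-1)M'$ if $t\ge T-1$, and $(t+T)M'$ otherwise.
\item A trajectory that does not reach $d$ costs at least $m_F\tau_{\min}-\sum_t\|\pi_t\|_\infty$.
\end{itemize}
Choose $m^*\ge1+L_S$ so that, for all agents, the last quantity is at least $(T-1)M'$ when $m_F\ge m^*$. Then every trajectory costs at least $(T-1)M'$, with equality for those in $\bar u$. The right-hand side of \eqref{eq:br} is therefore non-negative, and $\bar\bu$ is a NE.

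\emph{Step 5: return roads.} Add the roads $(d,a_1)$ and $(d,b_1)$ with latency $\tau_R+\varepsilon\sigma$, where $\tau_R>\max\{\tau_{\min},TL\}$ for all agents. Let $\tilde f$ be independent of their flows. Suppose that, in some plan, trajectories of total mass $m>0$ use these roads. Stopping them at their first visit to $d$ saves at least $\tau_Rm$ in latency, raises $\sum_t\tilde f$ by at most $TLm$, and raises no other cost. Hence no best response uses a return road. The destination is absorbing, and $\bar\bu$ remains a NE.

\emph{Step 6: uniqueness.} On the affine roads, $F_e$ is strictly monotone because $\varepsilon>0$. Let $\ell$ be of a type that satisfies \eqref{eq:mono}. Since $\ell'$ is non-decreasing and not identically zero, and $s^{-\xi}\ell'(s)$ is non-increasing, we have $\ell'>0$ on $(0,1]$. On a forward road, suppose that $\langle F_e(z)-F_e(y),z-y\rangle\le0$. Lemma~\ref{le:mono} forces $\avg(z)=\avg(y)=:\sigma$. The inner product then equals $\ell'(\sigma)\|z-y\|^2/N$, so $z=y$ (if $\sigma=0$, both vanish). Thus $F$ is strictly monotone. Adding the inequalities \eqref{eq:vi} for two equilibria, each tested against the other, shows that they coincide. \qedd

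\end{document}
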